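# Decay of multilevel covariance matrices: A short Fourier series proof for high dimensional problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial prediction from large datasets leads to dense covariance matrices. In a multilevel basis with vanishing moments, many of their entries become small. The main theorem of Castrillón-Candás (arXiv:1701.00285) quantifies this for covariance functions that extend analytically to a Bernstein polyellipse. Its proof uses sparse grid interpolation and sharp estimates of lattice sums. In this paper the decay is derived from one Fourier expansion and one geometric series. The resulting bound has a better exponential rate, which is optimal, and needs no relation between degree and dimension. The constant printed in the original theorem is shown to be false for some parameter values. The theorem is recovered under all of its original hypotheses with one factor corrected, and verbatim under an explicit normalization. A short treatment of the Matérn covariance function is included.

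## 1. Introduction

The Best Linear Unbiased Predictor of a random field observed at $N$ locations is computed from a dense $N\times N$ covariance matrix. For large $N$ this matrix is expensive to store and often badly conditioned. The multilevel method of [4, 5] passes to an orthonormal basis of localized vectors that annihilate all polynomials of total degree at most $w$. Entries that couple distant cells are then small and can be discarded.

Compression by vanishing moments goes back to Beylkin, Coifman and Rokhlin [2]. For scattered data the entries are usually estimated with Taylor's theorem, as in [5] and [7, Lemma 6.2]. This requires bounds on many derivatives when the dimension $d$ is large. The main theorem of [4] (Theorem 7 there) assumes instead a bounded analytic extension to a polyellipse, and concludes that the entries decay sub-exponentially in $p=\binom{d+w}{w}$.

The proof in [4] starts from univariate Chebyshev approximation and passes to Clenshaw–Curtis interpolation through Lebesgue constants. It then forms a sparse grid operator from difference operators, and invokes its polynomial exactness and the convergence of tensor product interpolation. The remainder is estimated with the lattice sum bounds of Griebel and Oettershagen [6].

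In this paper all of the steps after the first are removed. The multilevel vectors are applied directly to the Chebyshev series of the covariance function in all $2d$ variables. They annihilate the terms of low degree, and the remaining terms are dominated by a geometric series. The only tools are Cauchy's theorem and Fourier inversion for absolutely summable coefficients.

The ingredients are classical. The coefficient bound is due to Bernstein [1] in one variable. For several variables see Bochner and Martin [3, p. 95], Trefethen [10], and Wang and Zhang [11, Corollary 3.2], who give the same explicit constant as here. The closest argument known to me is that of Zhang [12, Theorem 4.3]. It obtains the expansion by the same symmetrization, but its total degree error is of order $e^{-\sigma w/d}$, which is too weak for the present purpose. The tail estimate used below is the device known as Rankin's trick or Chernoff's bound. The contribution of this paper is to show that these ingredients suffice for the theorem of [4], and that they sharpen and correct it.

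A correction is unavoidable, since the inequality printed in [4] fails for some admissible parameters (Proposition 3). The error is confined to a factor that does not depend on $w$ or $p$.

Section 2 fixes the notation. Section 3 contains the decay estimate, its relation to the statement in [4], and the Matérn case. Conclusions are drawn in Section 4. All proofs are given in Appendix A, and none uses a result of [4].

## 2. Problem setup

Let $\Gamma^d:=[-1,1]^d$, let $w\ge0$ be an integer, and set
$$n:=w+1,\qquad p:=\binom{d+w}{w},\qquad \kappa(d):=(d!)^{1/d}.$$
Consider finitely many points $\mathbf x_h,\mathbf y_k\in\Gamma^d$ and real vectors $\mathbf u=(u_h)$, $\mathbf v=(v_k)$ such that
$$\sum_h u_hP(\mathbf x_h)=\sum_k v_kP(\mathbf y_k)=0\quad\text{for every polynomial $P$ of total degree less than $n$.}\tag{1}$$
The quantity to be estimated is
$$I(\phi):=\sum_{h,k}u_hv_k\,\phi(\mathbf x_h,\mathbf y_k).$$

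Every entry of the multilevel covariance matrix of [4] has this form. There $\mathbf u$ and $\mathbf v$ are multilevel vectors of two cells of a kD-tree. By construction they have Euclidean norm one and satisfy (1). The bounding box of each cell may be mapped affinely into $\Gamma^d$, which preserves (1), and $\phi$ is then the pullback of the covariance function. If the two vectors have $n_u$ and $n_v$ non-zero entries, the Cauchy–Schwarz inequality gives
$$\|\mathbf u\|_1\|\mathbf v\|_1\le\sqrt{n_un_v}.\tag{2}$$

For $\sigma>0$ let
$$\mathcal E_\sigma:=\{\cos z:\ |\operatorname{Im}z|<\sigma\}.$$
This is the interior of the Bernstein ellipse with semi-axes $\cosh\sigma$ and $\sinh\sigma$.

**Assumption 1.** The function $\phi$ extends holomorphically to $\mathcal E_\sigma^d\times\mathcal E_\sigma^d$, and $|\phi|\le M$ there for some $M>0$.

The analyticity hypothesis of [4] is the same condition on the closed polyellipse, so it implies Assumption 1.

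## 3. Multilevel covariance matrix decay

### 3.1. The decay estimate

**Theorem 1.** *Suppose that (1) and Assumption 1 hold. Then, for all $d\ge1$, $n\ge1$ and $\sigma>0$,*
$$|I(\phi)|\le M\,\|\mathbf u\|_1\|\mathbf v\|_1\,\Big[e\Big(1+\frac{2n}{d}\Big)\Big]^{2d}e^{-2\sigma n}.\tag{3}$$

**Remark 1.** The factor $e^{-2\sigma n}$ cannot be improved. Take
$$\mathbf x_h=\mathbf y_h=(\cos(h\pi/n),0,\dots,0),\qquad u_h=v_h=(-1)^h,\qquad 0\le h<2n.$$
Condition (1) holds because $\sum_h(-1)^h\cos(jh\pi/n)=0$ for $0\le j<n$. Let $T_n$ be the Chebyshev polynomial, defined by $T_n(\cos z)=\cos nz$. Then $\phi=M\,T_n(x_1)T_n(y_1)/\cosh^2(n\sigma)$ satisfies Assumption 1, and
$$I(\phi)=\frac{M\|\mathbf u\|_1\|\mathbf v\|_1}{\cosh^2(n\sigma)}\ge M\|\mathbf u\|_1\|\mathbf v\|_1e^{-2\sigma n}.$$

### 3.2. The sub-exponential form

Let $0<\delta<1$ and $\hat\sigma:=\sigma(1-\delta)$, and define
$$A:=\Big(\frac{2}{e^\sigma-1}\Big)^{d}\,\frac{e^{d-\hat\sigma+1}\,\hat\sigma d}{(\sigma\delta)^d}\,\Big(\frac{e^{\hat\sigma}}{1-e^{-\hat\sigma}}\Big)^{d}\exp\Big(-\frac de\,\hat\sigma\,p^{1/d}\Big)\,p^{(d-1)/d}.$$
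Theorem 7 of [4] concerns multilevel vectors of non-overlapping cells and assumes $p\ge(2d/\kappa(d))^d$. With its constant $C(M,\sigma)=2M/(e^\sigma-1)$ written out, it asserts that
$$|I(\phi)|\le\sqrt{n_un_v}\;M^{2d}A^2.\tag{4}$$
An elementary comparison of constants converts Theorem 1 to this form. The cells are allowed to overlap.

**Corollary 2.** *Suppose that (1), (2) and Assumption 1 hold, that $0<\delta<1$, and that $p\ge(2d/\kappa(d))^d$. Then*
$$|I(\phi)|\le\sqrt{n_un_v}\;Me^{(\hat\sigma-2)(d-1)}A^2.\tag{5}$$
*Moreover, (4) holds exactly as printed in each of the following cases:*

*i) $M^{2d-1}\ge e^{(\hat\sigma-2)(d-1)}$, for example if $M\ge1$ and $\hat\sigma\le2$;*

*ii) $M,\sigma,\delta,d$ are arbitrary and $w$ is sufficiently large in terms of them.*

Since $M$ is only an upper bound, case i) can always be arranged by replacing $M$ with $\max\{M,1,e^{\hat\sigma/2-1}\}$. The next result shows that some such normalization is necessary and that it must depend on $\sigma$, even for Gaussian covariance functions.

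**Proposition 3.** *Let $d=10$ and $w=15$, so that $p\ge(2d/\kappa(d))^d$. The covariance function*
$$\phi(\mathbf x,\mathbf y)=Me^{-d}\exp\big(-e^{-2\sigma}\|\mathbf x-\mathbf y\|_2^2\big)$$
*satisfies Assumption 1. There are multilevel vectors of two non-overlapping cells for which (4) fails in both of the following situations:*

*i) $\sigma$ is fixed and large, $\delta$ is fixed, and $M$ is sufficiently small;*

*ii) $M$ is fixed, $\delta=1/\sigma$, and $\sigma$ is sufficiently large.*

**Remark 2.** Both failures originate in the passage from one variable to several in [4]. First, bounds that each contain $M$ are multiplied together, although $I(\phi)$ is linear in $\phi$. Second, the factor $e^{2\sigma}$ in the univariate difference estimate becomes $e^{2d}$ rather than $e^{2\sigma d}$. Restoring it multiplies the right side of (4) by $e^{4(\sigma-1)d}$. For $\sigma\ge1$ this is at least the factor $e^{(\hat\sigma-2)(d-1)}$ in (5), and for $\sigma\le2$ the latter is at most one.

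### 3.3. The Matérn covariance function

For $\theta_1,\dots,\theta_d>0$ write $\|\mathbf x\|_\theta^2:=\sum_j\theta_jx_j^2$. The Matérn covariance function with parameter $\nu>0$ is
$$\phi(\mathbf x,\mathbf y)=\frac{(\sqrt{2\nu}\,r)^\nu K_\nu(\sqrt{2\nu}\,r)}{2^{\nu-1}\Gamma(\nu)},\qquad r=\|\mathbf x-\mathbf y\|_\theta,$$
where $K_\nu$ is the modified Bessel function of the second kind and $\Gamma(\nu)$ is the gamma function. In [4, Theorem 8] its analytic extension is studied through estimates of $K_\nu$ at complex arguments. These can be avoided by using the well known fact that $\phi$ is a mixture of Gaussians, an instance of Schoenberg's representation [9].

**Theorem 4.** *Let $\mathcal X$ and $\mathcal Y$ be closed axis-parallel boxes at distance $\tau>0$, and let $\varrho>0$ be half the sum of their diameters, both measured in $\|\cdot\|_\theta$. For every $\nu>0$, the pullback of the Matérn function from $\mathcal X\times\mathcal Y$ satisfies Assumption 1 with $M=1$ and $e^\sigma=1+\tau/\varrho$. Hence multilevel vectors supported in these boxes satisfy*
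$$|I(\phi)|\le\sqrt{n_un_v}\,\Big[e\Big(1+\frac{2n}{d}\Big)\Big]^{2d}\Big(1+\frac\tau\varrho\Big)^{-2n}.$$

## 4. Conclusions

The decay of the multilevel covariance matrix follows directly from the vanishing moments and a Fourier expansion. The approach has the following features:

i) No interpolation operator or external lattice sum estimate is needed.

ii) The rate $e^{-2\sigma(w+1)}$ is optimal and holds for every degree and dimension.

iii) The sub-exponential bound of [4] follows, with a necessary correction to its constant.

iv) For Matérn covariance functions the bound is explicit in the distance between the cells and uniform in $\nu$.

## Appendix A. Proofs

### Proof of Theorem 1

Set $t:=d/n$. If $\sigma\le t$, then $e^{2d-2\sigma n}\ge1$ and (3) follows from $|I(\phi)|\le M\|\mathbf u\|_1\|\mathbf v\|_1$. Assume from now on that $\sigma>t$.

Let $F(\boldsymbol\alpha,\boldsymbol\gamma):=\phi(\cos\boldsymbol\alpha,\cos\boldsymbol\gamma)$, with cosines taken componentwise. In each of its $2d$ variables, $F$ is even, $2\pi$-periodic and holomorphic on the strip $|\operatorname{Im}z|<\sigma$, and $|F|\le M$. Its Fourier coefficients are
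$$c_{\mathbf a,\mathbf b}=\frac1{(2\pi)^{2d}}\int_{[0,2\pi]^{2d}}F(\boldsymbol\alpha,\boldsymbol\gamma)\,e^{-i(\mathbf a\cdot\boldsymbol\alpha+\mathbf b\cdot\boldsymbol\gamma)}\,d\boldsymbol\alpha\,d\boldsymbol\gamma,\qquad\mathbf a,\mathbf b\in\mathbb Z^d.$$
For $0<\sigma'<\sigma$, Cauchy's theorem and periodicity allow the paths to be moved to $\operatorname{Im}\alpha_j=-\sigma'\operatorname{sgn}a_j$ and $\operatorname{Im}\gamma_j=-\sigma'\operatorname{sgn}b_j$. Letting $\sigma'\uparrow\sigma$ gives
$$|c_{\mathbf a,\mathbf b}|\le Me^{-\sigma(|\mathbf a|+|\mathbf b|)},\qquad|\mathbf a|:=\sum_j|a_j|.$$

The Fourier series therefore converges absolutely to $F$ at real arguments. Averaging over all sign changes of the variables leaves $F$ unchanged and turns each exponential into a product of cosines. Thus, on $\Gamma^d\times\Gamma^d$,
$$\phi(\mathbf x,\mathbf y)=\sum_{\mathbf a,\mathbf b\in\mathbb Z^d}c_{\mathbf a,\mathbf b}\,T_{\mathbf a}(\mathbf x)T_{\mathbf b}(\mathbf y),\qquad T_{\mathbf a}(\mathbf x):=\prod_{j=1}^dT_{|a_j|}(x_j).$$

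The polynomial $T_{\mathbf a}$ has total degree $|\mathbf a|$ and is bounded by one on $\Gamma^d$. By (1), the terms with $|\mathbf a|<n$ or $|\mathbf b|<n$ contribute nothing to $I(\phi)$. Hence
$$|I(\phi)|\le M\|\mathbf u\|_1\|\mathbf v\|_1\Big(\sum_{|\mathbf a|\ge n}e^{-\sigma|\mathbf a|}\Big)^2.$$
Finally, since $\sigma>t$ and $e^t-1\ge t$,
$$\sum_{|\mathbf a|\ge n}e^{-\sigma|\mathbf a|}\le e^{-(\sigma-t)n}\sum_{\mathbf a\in\mathbb Z^d}e^{-t|\mathbf a|}=e^{d-\sigma n}\Big(1+\frac2{e^t-1}\Big)^d\le e^{d-\sigma n}\Big(1+\frac{2n}d\Big)^d.\qquad\blacksquare$$

### Proof of Corollary 2

Put $s:=\sigma\delta$, $\Lambda:=\frac de\,p^{1/d}$ and
$$G:=\kappa(d)\,p^{1/d}=\big(n(n+1)\cdots(n+d-1)\big)^{1/d}.$$
The hypothesis on $p$ and the arithmetic–geometric mean inequality give
$$2d\le G\le n+\frac{d-1}2,\qquad p^{1/d}\ge\frac{2d}{\kappa(d)}\ge\frac{4d}{d+1}.$$
Since $\log d!\ge\int_1^d\log x\,dx$, we have $d!\ge e(d/e)^d$, and so
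$$\Lambda\le e^{-1/d}G\le\frac{d}{d+1}\,G\le G-1.$$

Regroup the definition of $A$ as
$$A=\Big(\frac{2e^{1+\hat\sigma}}{s(e^\sigma-1)}\Big)^d\cdot\frac{\hat\sigma}{(1-e^{-\hat\sigma})^d}\cdot ed\,p^{(d-1)/d}\cdot e^{-\hat\sigma(1+\Lambda)}.\tag{6}$$
The four factors are bounded below as follows.

- The first is at least $(2e^{1-s}/s)^d$.
- The second is at least one, since $1-e^{-\hat\sigma}\le\min\{1,\hat\sigma\}$.
- The third is at least $4^{d-1}(d+1)\cdot e\big(\tfrac d{d+1}\big)^d\ge4^{d-1}(d+1)\ge4^d/e$.
- The fourth is at least $e^{-\hat\sigma n-\hat\sigma(d-1)/2}$.

Multiplying these bounds gives
$$e^{(\hat\sigma/2-1)(d-1)}A\ge\Big(\frac{8e^{-s}}s\Big)^de^{-\hat\sigma n}.\tag{7}$$

On the other hand, $\xi:=n/d\ge3/2$. Together with $ez\le e^z$ this gives
$$e(1+2\xi)\le8e(\xi-1)\le\frac8s\,e^{s(\xi-1)}.$$
As $\sigma=\hat\sigma+s$, the quantity $[e(1+2\xi)]^de^{-\sigma n}$ is therefore at most the right side of (7). Squaring and using (2) and (3) proves (5).

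Case i) is immediate from (5). For case ii), fix $M,\sigma,\delta,d$. By (7), $A^2\ge c\,e^{-2\hat\sigma n}$ with $c>0$ independent of $n$. By (2) and (3), $|I(\phi)|/\sqrt{n_un_v}=O(n^{2d}e^{-2\sigma n})$. Since $\hat\sigma<\sigma$, inequality (4) holds for all large $n$. $\blacksquare$

### Proof of Proposition 3

Here $n=16$ and $p=3268760>20^{10}/10!$. Also $p>4.4^{10}$, so $\Lambda=\frac de\,p^{1/d}>44/e>16$.

On the polyellipse, $|\operatorname{Im}(x_j-y_j)|<2\sinh\sigma<e^\sigma$. Hence $\operatorname{Re}\sum_j(x_j-y_j)^2>-de^{2\sigma}$ and $|\phi|\le M$. The same bound holds for the pullback from any two boxes in $\Gamma^d$, because the affine maps onto these boxes do not increase imaginary parts.

Take two disjoint thin boxes in $\Gamma^d$ around segments of the first coordinate axis. In each box place $n+1$ equally spaced points on the axis. Let $\mathbf u$ and $\mathbf v$ be the unit vectors proportional to $(-1)^h\binom nh$, $0\le h\le n$. These are $n$-th differences, so they satisfy (1) and do not annihilate $x_1^n$.

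These vectors arise in the multilevel construction. The design matrix of $n+1$ collinear points has rank $n$, so $p-n$ further points can be added in each box to raise the rank to $p$. Take the two sets of $p+1$ points as the leaves of the tree. On each leaf, (1) has a one-dimensional solution space. The multilevel vectors of the leaves are thus $\pm\mathbf u$ and $\pm\mathbf v$, extended by zero.

Expanding the exponential gives
$$I(\phi)=Me^{-d}\sum_{j\ge0}\frac{(-e^{-2\sigma})^j}{j!}\,I\big((x_1-y_1)^{2j}\big).$$
By (1) the terms with $j<n$ vanish. For $j=n$ only the monomial $x_1^ny_1^n$ contributes, and its contribution is non-zero. Consequently
$$|I(\phi)|=cMe^{-32\sigma}(1+o(1))\qquad(\sigma\to\infty),$$
where $c>0$ and the $o(1)$ term do not depend on $M$.

For fixed large $\sigma$, the left side of (4) is a positive multiple of $M$ and the right side is a multiple of $M^{20}$. This proves i). If $\delta=1/\sigma$, then $s=1$ and $\hat\sigma=\sigma-1$. Formula (6) and $\Lambda>16$ then give $A^2=O(\sigma^2e^{-34\sigma})$, which proves ii). $\blacksquare$

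### Proof of Theorem 4

For $z>0$, formula 10.32.10 of [8] and the identity $K_\nu=K_{-\nu}$ give
$$K_\nu(z)=\frac12\Big(\frac z2\Big)^{-\nu}\int_0^\infty t^{\nu-1}e^{-t-z^2/(4t)}\,dt.$$
Therefore
$$\phi=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}\,e^{-\nu r^2/(2t)}\,dt.$$
As a function of $r^2$, the right side is holomorphic and bounded by one on $\operatorname{Re}r^2>0$. Since $r^2=\sum_j\theta_j(x_j-y_j)^2$ is a polynomial, it suffices to show that its pullback has positive real part on the polyellipse.

Every point of $\mathcal E_\sigma$ has the form
$$\cos(a+ib)=\cos a+(\cosh b-1)\cos a-i\sinh b\,\sin a,\qquad a\in\mathbb R,\ |b|<\sigma.$$
After applying the coordinatewise affine maps from $\Gamma^d$ onto $\mathcal X$ and $\mathcal Y$, we can therefore write $\mathbf x-\mathbf y=\mathbf z+\mathbf f+i\mathbf g$ with real vectors satisfying
$$\mathbf z\in\mathcal X-\mathcal Y,\qquad\|\mathbf f\|_\theta\le\varrho(\cosh\sigma-1),\qquad\|\mathbf g\|_\theta<\varrho\sinh\sigma.$$
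Because $\|\mathbf z\|_\theta\ge\tau=\varrho(e^\sigma-1)$, it follows that $\|\mathbf z+\mathbf f\|_\theta\ge\varrho\sinh\sigma>\|\mathbf g\|_\theta$. Hence
$$\operatorname{Re}r^2=\|\mathbf z+\mathbf f\|_\theta^2-\|\mathbf g\|_\theta^2>0.$$
The bound on $I(\phi)$ now follows from Theorem 1 and (2). $\blacksquare$
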